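# Lower complexity bounds for semi-smooth Newton continuation in optimal control problems with sparsity functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems with $L^1$-cost are commonly solved by adding a Tikhonov term with weight $\alpha$, applying the semi-smooth Newton method, and decreasing $\alpha$. We prove lower bounds for the number of Newton steps. The setting is the Poisson equation on a convex domain in two or three dimensions, with constant control bounds and positive $L^1$-weight. Let $\alpha$ be divided by an arbitrary fixed factor $\lambda>1$ from stage to stage, and let each stage start from the exact solution of the previous one. For a Baire-generic desired state in $L^2$ with non-zero optimal control, each of the following happens at infinitely many stages. The undamped method converges, but only after $\exp(\alpha^{-c})$ steps. The undamped method does not converge. No choice of step lengths in $[0,1]$ brings the adjoint error below $\alpha/|\log\alpha|$ within $\alpha^{-1/4}/|\log\alpha|^2$ steps. The first two statements follow from a simulation of Boolean circuits that is stable under discretization. As a consequence, termination of the undamped finite element iteration on the unit square is PSPACE-complete.

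**Mathematics Subject Classification.** 49M15, 49M05, 65K10, 68Q17.

**Keywords and phrases.** Sparsity, semi-smooth Newton method, continuation, iteration complexity, finite elements.

## 1. Introduction

We consider the problem of minimizing

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}\tag{1.1}$$

subject to

$$-\Delta y=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0,\qquad u_a\le u\le u_b .\tag{1.2}$$

Stadler [15] proposed this problem for the placement of actuators and proved local superlinear convergence of the semi-smooth Newton method for $\alpha>0$. G. Wachsmuth and D. Wachsmuth [17] treat $\alpha$ as a regularization parameter whose purpose is to make this method applicable, and they estimate the resulting error as $\alpha\to0$. Their results say how small $\alpha$ has to be. They leave open how many Newton steps are then needed.

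In practice one relies on continuation: the problem for $\alpha$ is started from the solution for $\lambda\alpha$, where $\lambda>1$. The expectation is that a few steps per stage suffice. We show that this expectation fails in the data class $y_d\in L^2(\Omega)$ of [17], however close $\lambda$ is to one.

First, one stage of the undamped method can simulate the iteration of any Boolean circuit whose size is at most a small fixed power of $1/\alpha$, and it converges if and only if the simulated computation stops, see Theorem 4.4. With a binary counter, the method converges after no fewer than

$$\exp(\alpha^{-c})$$

steps. Secondly, damping cannot restore a bounded or polylogarithmic iteration number. There are desired states for which every choice of step lengths in $[0,1]$ and of intermediate parameters in $[\alpha,\lambda\alpha]$ needs

$$c\,\alpha^{-1/4}/|\log\alpha|$$

steps to reduce the adjoint error by a certain fixed factor, see Theorem 5.2. Both effects occur at infinitely many stages for a residual set of desired states, among those with non-zero optimal control, see Theorem 6.1. Finally, for linear finite elements with piecewise constant controls on $N$ cells, the undamped method can take $\exp(N^c)$ steps, and on the unit square its termination is PSPACE-complete, see Section 7.

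The known positive results are local or require an additional condition. The method is the primal-dual active set strategy of Bergounioux, Ito and Kunisch [2], identified as a Newton method by Hintermüller, Ito and Kunisch [9]. Sufficient conditions for global convergence, which for (1.1)–(1.2) with $\beta=0$ ask that $\alpha$ is not too small, are given in [2, 11]. Mesh independence of the local convergence is due to Hintermüller and Ulbrich [10]. D. Wachsmuth [16] globalizes the method by a line search. In a singular example he observes growing iteration numbers as $\alpha\to0$, but constant numbers per stage with warm starts.

On the negative side, cycles are known for suitably chosen matrices, see Ben Gharbia and Gilbert [1] and Curtis, Han and Robinson [5]. Papadopoulos and Hintermüller [13] study the growth of iteration counts under mesh refinement. The slow motion of active set boundaries, which we use in Section 5, is familiar from obstacle problems. Exponential lower bounds are known for policy iteration [6] and for Lasso paths [12], and PSPACE-completeness is known for the simplex method [7]. In [1, 5–7, 12] the matrix is part of the construction. Here the differential operator, the domain, $\beta$ and the bounds are fixed, and only $y_d$ is chosen. We are not aware of an earlier superpolynomial lower bound for a convergent semi-smooth Newton iteration in this setting.

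The idea of prescribing Newton iterates through tangent lines is classical for scalar functions, see [3, 14]. Our construction makes many such scalar iterations communicate through the Green's function and realizes their nonlinearities as distribution functions of the adjoint state.

### Notations and assumptions

The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex. The numbers $\beta>0$, $u_a<0<u_b$ and $\lambda>1$ are fixed. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$.

The space $X=H^2(\Omega)\cap H^1_0(\Omega)$ carries the norm $\|\varphi\|_X=\|\Delta\varphi\|$. The solution operator $\mathcal S=(-\Delta)^{-1}$ is an isometry from $L^2(\Omega)$ onto $X$, and $X$ embeds into $C^{0,1/2}(\bar\Omega)$, see [8].

Dividing $y_d,\beta,u_a,u_b$ by $u_b$ only rescales solutions and iterates, so we assume $u_b=1$.

## 2. Optimality conditions and the Newton iteration

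For $\alpha>0$ let

$$\Phi_\alpha(t)=\min\{1,(t-\beta)_+/\alpha\}-\min\{-u_a,(-t-\beta)_+/\alpha\}.$$

Let $\Phi_0$ be the pointwise limit as $\alpha\to 0$, and put $\Phi_\alpha'=0$ at the four kinks. For $\alpha>0$ the optimal control $u_\alpha$ and its adjoint state $p_\alpha$ are characterized by

$$u=\Phi_\alpha(p),\qquad p=T(y_d-T^*u)\tag{2.1}$$

with $T=\mathcal S$, see [15, 17]. For $\alpha=0$ the first equation is replaced by $0\le u\le1$ on $\{p=\beta\}$ and by $u_a\le u\le0$ on $\{p=-\beta\}$.

To include discretizations, we allow any operator $T:L^2(\Omega)\to L^\infty(\Omega)$ with $\|T-\mathcal S\|_{L^2\to L^\infty}\le1$. Here $T^*$ is its adjoint in $L^2$. Then (2.1) is the optimality system of (1.1) with state $y=T^*u$.

Given $p\in L^\infty(\Omega)$ and $\alpha,\hat\alpha>0$, let $I=\{\Phi'_{\hat\alpha}(p)\neq0\}$ and define $(u^+,p^+)$ by

$$u^+=\frac{p^+-\beta\operatorname{sign}p}{\alpha}\ \text{ on }I,\qquad u^+=\Phi_{\hat\alpha}(p)\ \text{ elsewhere},\qquad p^+=T(y_d-T^*u^+).\tag{2.2}$$

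For $\hat\alpha=\alpha$ this is the Newton step $u^+=\Phi_\alpha(p)+\Phi_\alpha'(p)(p^+-p)$, and we write $p^+=\mathcal N_\alpha(p)$.

- In the **undamped stage for $\alpha$**, the function $p^0$ is obtained from $p_{\lambda\alpha}$ by (2.2), and $p^{k+1}=\mathcal N_\alpha(p^k)$. In the first step one may take $\hat\alpha=\alpha$, or $\hat\alpha=\lambda\alpha$, which keeps the old active sets. Our results hold for both choices.
- A **damped stage for $\alpha$** is any sequence with $p^0=p_{\lambda\alpha}$ in which $p^{k+1}$ is a convex combination of $p^0$ and of results of (2.2) applied to $p^0,\dots,p^k$. In each step, both parameters in (2.2) may be arbitrary numbers in $[\alpha,\lambda\alpha]$.

**Lemma 2.1.** *System (2.2) has a unique solution, and $\|u^+\|\le C(1+\|y_d\|)/\alpha$ for $\alpha\le1$. Let $T=\mathcal S$ and keep $p$ fixed. If $y_d$ is changed by $e$, then $p^+$ and $p_\alpha$ change by at most $\|e\|$ in $X$.*

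*Proof.* The restriction of $u^+$ to $I$ solves an equation with the operator $\alpha+\chi_ITT^*\chi_I\ge\alpha$ and a right-hand side of norm at most $C(1+\|y_d\|)$. For the second claim, the changes $d$ of the adjoint state and $v$ of the control satisfy $\|\Delta d\|^2+(v,d)=-(e,\Delta d)$ and $(v,d)\ge0$. □

For $q\in X$ put $Y(q)=-\Delta q+\mathcal S\Phi_0(q)$. For $\alpha=0$ and $y_d=Y(q)$, the adjoint state is $q$. We call $q\in X\cap C^\infty(\Omega)$ **prepared** if there are concentric open balls $B\Subset U\Subset\Omega$ such that

- $0<q\le\beta$ on $\bar U$, with equality exactly on $\bar B$;
- $\nabla q\ne0$ on the compact, possibly empty, set $\Gamma=\{|q|=\beta\}\setminus U$.

The optimal control is non-zero exactly if $y_d$ belongs to the open set

$$\mathcal Y=\{y_d\in L^2(\Omega):\ \|\mathcal Sy_d\|_\infty>\beta\}.$$

The following lemma is proved in the appendix.

**Lemma 2.2.** *Every $y_d\in\mathcal Y$ is an $L^2$-limit of functions $Y(q)$ with $q$ prepared, possibly after the substitution $(u,y_d)\to(-u,-y_d)$ and the corresponding change of the bounds.*

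## 3. A finite-dimensional model

### 3.1. Circuits and programs

A circuit of size at most $m$ has $r$ input nodes and further nodes, each a Boolean function of two earlier ones, with at most $m$ nodes in total. The last $r$ non-input nodes define a map $f:\{0,1\}^r\to\{0,1\}^r$. Given $b^0$, put $b^{\nu+1}=f(b^\nu)$. Let $\nu_*\in\mathbb N\cup\{\infty\}$ be the first $\nu\ge1$ for which the first bit of $b^\nu$ equals one.

Consider a connected graph on $m$ cells. Each cell holds a symbol $\sigma_i\in\{1,\dots,8\}$, which encodes a data bit, a transport bit and a flag. The data bit is one if and only if $\sigma_i\ge5$.

A **program** has an even number $P$ of steps. Steps $1$ and $P$ do nothing. Every other step $s$ is an assignment

$$\sigma_{i_s}\leftarrow\phi_s(\sigma_{i_s},\sigma_{j_s}),$$

where $i_s\neq j_s$ are adjacent. At time $k=1,2,\dots$ step $s_k\equiv k\pmod P$ is executed, and $\sigma^k$ is the configuration before its execution.

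**Lemma 3.1.** *Let $m\ge2$. For every connected graph on $m$ cells, every circuit of size at most $m$, and every $b^0$, there are a program with $P\le10m^2$ and an initial configuration with the following property. At time $\nu P$ the first $r$ data bits form $b^\nu$, and all flags equal the first bit of $b^\nu$.*

*Proof.* Assign one cell to each node, and store $b^0$ in the input cells. A data bit can be sent to any cell by passing it through the transport bits along a path, in at most $m+1$ steps. Evaluate the nodes in order, with two transmissions each. Then send the outputs to the inputs, and send the first data bit to all flags. This takes at most $4m$ transmissions. Add a trivial assignment if necessary to make $P$ even. □

We put $k_*=\nu_*P$.

### 3.2. Construction of the nonlinearities

Let $L=m^4$. Let $M\in\mathbb R^{m\times m}$ be symmetric and positive definite, and assume that

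$$\sum_j|M_{ij}|\le L\ \text{ for all } i,\qquad\text{the graph with edges }\{|M_{ij}|\ge1/L\}\text{ is connected.}\tag{3.1}$$

Take the program of Lemma 3.1 on this graph. Let $H\ge P+2$, and put

$$Q=mP^2L^3,\qquad \varepsilon=Q^{-2},\qquad\gamma=10^{-6}L^{-2}.$$

We will construct increasing functions $F_i$ such that Newton's method for

$$(M\zeta)_i+F_i^\varepsilon(\zeta_i)=0,\qquad F_i^\varepsilon(t)=\frac1\varepsilon\int_{t-\varepsilon/2}^{t+\varepsilon/2}F_i,\tag{3.2}$$

runs the program. At step $s$, the symbol $\sigma$ in cell $i$ is represented by the position

$$\pi_i(s,\sigma)=(-1)^s(s+\gamma_{i,s}\sigma).$$

Here $\gamma_{i,s}=10^{-3}$ if $1<s<P$ and $i=j_s$, and $\gamma_{i,s}=\gamma$ otherwise. Thus every cell remembers its symbol, but only the symbol of cell $j_s$ has a noticeable effect on the others.

The following constants depend only on $\lambda$ and serve to start the program:

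$$\eta=\frac{1-1/\lambda}{4},\quad\theta=1-\frac\eta\lambda,\quad d=\lambda-3\eta,\quad \xi_0=\frac{\lambda\theta+d}2,\quad\xi_1=d+\theta-1,\quad\xi_2=\frac{d+\theta}2 .$$

We have $\xi_0=d+\eta$ and $\xi_1-1>\lambda-1-4\eta>0$. Hence

$$0<\theta<1<\xi_2<\xi_1<d<\xi_0<\min\{\lambda,d+1\}.$$

Let $4\kappa$ be the distance between $\{\frac12,\theta,\xi_0,\xi_1,\xi_2\}$ and $\{0,1,d,d+1\}$. Let $\langle\xi\rangle\in\mathbb R^m$ be the vector with all entries $(\xi-\frac12)\varepsilon$. Put $c_\lambda=\eta/(3\lambda)$ and $W=LP/(c_\lambda Q)$.

Each $F_i$ comes with finitely many disjoint closed intervals, called **pieces**. On the central piece $[-W,W]$,

$$F_i(t)=\Lambda_i^0t+\frac Q2\big(\chi_{\{t>0\}}+\chi_{\{t>d\varepsilon\}}-\theta\big),\qquad 0<\Lambda_i^0\le Q.\tag{3.3}$$

On every other piece, $F_i$ is affine with slope in $(0,Q]$.

We call $\zeta$ **regular** if $|\zeta|_\infty\le P+1$ and, for each $i$, the interval $[\zeta_i-\varepsilon,\zeta_i+\varepsilon]$ lies in one piece and the points $\zeta_i\pm\varepsilon/2$ have distance at least $3\kappa\varepsilon$ from $\{0,d\varepsilon\}$. In this case $F_i^\varepsilon$ is affine within distance $3\kappa\varepsilon$ of $\zeta_i$, and $F_i$ is $Q$-Lipschitz on the open $3\kappa\varepsilon$-neighborhood of each of the points $\zeta_i\pm\varepsilon/2$.

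**Lemma 3.2.** *For $m\ge m_0(\lambda)$ there are such functions with the following properties.*

*(i) We have $tF_i(t)\ge0$, $|F_i|\le7Q/4$ on $[-H,H]$, and $F_i(t)=2Q\operatorname{sign}t$ outside this interval. The difference quotients of $F_i$ on $[-H,H]$ are at least $1/(2H)$.*

*(ii) The vector $\langle\xi_0\rangle$ is regular, and its Newton successor is $\langle\xi_1\rangle+O(\varepsilon^2)$.*

*(iii) If $\zeta^0$ is within $\kappa\varepsilon$ of $\langle\xi_1\rangle$ or $\langle\xi_2\rangle$ in the maximum norm, then all Newton iterates $\zeta^k$ are regular, and*

$$|\zeta_i^k-\pi_i(s_k,\sigma_i^k)|\le\gamma/4\qquad(1\le k\le k_*).$$

*If $k_*<\infty$, then $\zeta^k$ equals a fixed vector $\zeta^*$ for $k\ge k_*+2$.*

*Proof.* We use that $P^2L/Q$ and $PL^3/Q$ tend to zero as $m\to\infty$. In particular $4W<\gamma$ for large $m$. Define

$$t_i(s)=-(-1)^ss\sum_jM_{ij},\qquad \omega_s=-(-1)^s\,10^{-3}M_{i_sj_s}\frac{2s-1}{Q}\quad(1<s<P).$$

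Then $|t_i(s)|\le PL$ and $10^{-3}/(LQ)\le|\omega_s|\le W/9$.

*The pieces.* Fix $i,s,\sigma$ and write $\pi=\pi_i(s,\sigma)$. If cell $i$ is not updated in step $s$, we use the single piece $[\pi-W,\pi+W]$, with next symbol $\sigma$. If $i=i_s$, we use eight pieces with centers $\pi+\omega_s\sigma'$, $\sigma'=1,\dots,8$, radius $|\omega_s|/4$, and next symbol $\phi_s(\sigma,\sigma')$. These intervals are disjoint, and there are at most $64P$ of them for each cell.

*The lines.* At the center of the $l$-th non-central piece to the right or left of the origin, we prescribe the value $\pm(Q+3lQW)$, which is $\pm Q(1+o(1))$. A second point determines the affine function on the piece:

- If $s=P$ and the flag of $\sigma$ is set, the line passes through $(0,0)$.
- Otherwise it passes through $(\pi_i(s^+,\sigma^+),t_i(s^+))$, where $s^+$ is the next step and $\sigma^+$ the next symbol.

We choose $\Lambda^0_i$ so that the line $t\mapsto\Lambda_i^0t+Q(1-\theta)/2$ passes through $(\pi_i(1,\sigma_i^1),t_i(1))$.

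Consecutive positions have opposite signs. Therefore all slopes lie in $[c_\lambda Q/P,Q]$. A line leading to step $s\ge2$ has slope

$$\frac{Q}{2s-1}(1+e),\qquad|e|\le0.01.\tag{3.4}$$

On a non-central piece, $F_i$ differs from its value at the center by at most $QW$. So the ranges of consecutive pieces are ordered, with gaps of at least $QW\ge1$. We interpolate linearly between the pieces and to $F_i(\pm H)=\pm7Q/4$. This gives (i).

*The central piece.* Write $t=(\xi-\frac12)\varepsilon$, and let $[\,\cdot\,]$ denote projection onto $[0,1]$. For $|t|\le W-\varepsilon/2$,

$$F_i^\varepsilon(t)=\Lambda_i^0t+\frac Q2\big([\xi]+[\xi-d]-\theta\big).\tag{3.5}$$

At $\xi_0$ the last term is locally $\frac Q2(\xi-\xi_1)$. Since $|M|_\infty+\Lambda^0_i\le2Q$, this proves (ii). For $1<\xi<d$, (3.5) is the line leading to step 1.

*One step of the program.* Suppose that all current tangents are lines leading to step $s$ and configuration $\sigma$. Let $\Lambda$ be the diagonal matrix of their slopes. The next iterate has components $\pi_i(s,\sigma_i)+o_i$, where

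$$(M+\Lambda)o=g,\qquad g_i=-(-1)^s\sum_jM_{ij}\gamma_{j,s}\sigma_j .$$

We have $|g|_\infty\le L/100$ and $\Lambda_i\ge c_\lambda Q/P\ge2L$. Hence $|o|_\infty\le W/50$.

For $i=i_s$, the terms with $j\ne j_s$ contribute at most $8\gamma L\le0.008\cdot10^{-3}|M_{i_sj_s}|$ to $g_i$. Moreover, $|Mo|_\infty\le LW=o(1/L)$. Together with (3.4), this gives

$$|o_{i_s}-\omega_s\sigma_{j_s}|\le|\omega_s|/8 .$$

Thus every component lies in the piece whose next symbol is the one prescribed by the program. Its distance from the ends of that piece is at least $10^{-4}/(LQ)>\varepsilon$. Induction proves (iii) up to time $k_*$.

*The end.* At time $k_*$ all tangents pass through the origin, so $\zeta^{k_*+1}=0=\langle\frac12\rangle$. By (3.5), the next iterate is $\zeta^*=\langle\theta\rangle+O(\varepsilon^2)$. Both vectors are regular and have the same tangents, so $\zeta^*$ is a fixed point. □

## 4. Simulation by the undamped method

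Fix a prepared function $q$. Constants $c,C$ may depend on $q$ and on the fixed data, and $m$ is always sufficiently large.

### 4.1. Construction of the desired state

Let $V$ be the measure on $\Gamma$ with surface density $1/|\nabla q|$ where $q=\beta$, and $|u_a|/|\nabla q|$ where $q=-\beta$. Then

$$\langle\varphi,\psi\rangle_V=(\Delta\varphi,\Delta\psi)+\int_\Gamma\varphi\psi\,dV$$

is an equivalent scalar product on $X$. Its reproducing kernel $G$ is continuous and positive on the diagonal of $\Omega\times\Omega$. Choose a ball $B_0\Subset B$ with $G\ge c$ on $B_0\times B_0$, and points $x_1,\dots,x_m\in B_0$ at mutual distances at least $c/m$. Put

$$M=(G(x_i,x_j))^{-1},\qquad E\zeta=\sum_i(M\zeta)_i\,G(\cdot,x_i).$$

Then $E\zeta$ is the function of least $V$-norm with values $\zeta_i$ at $x_i$, and

$$\langle E\zeta,\varphi\rangle_V=\sum_i(M\zeta)_i\varphi(x_i)\qquad(\varphi\in X).\tag{4.1}$$

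**Lemma 4.1.** *The matrix $M$ satisfies (3.1).*

*Proof.* By scaling, there are $\psi_i\in C_c^\infty(B)$ with $\psi_i(x_j)=\delta_{ij}$ and $\|\psi_i\|_X\le Cm$. The minimum property of $E$ gives $M_{ii}\le Cm^2$. Hence $\sum_j|M_{ij}|\le Cm^3$.

Suppose that the indices split into non-empty sets $A,A'$ with $|M_{ij}|<m^{-4}$ for all $i\in A$, $j\in A'$. In block notation, $G_{AA'}=-M_{AA}^{-1}M_{AA'}G_{A'A'}$. The two outer factors have spectral norm at most $\|M^{-1}\|\le Cm$, and the middle one at most $m^{-3}$. Thus $c\le C/m$, which is false for large $m$. □

Let $F_i$ be given by Lemma 3.2 with

$$H_0=(P+1)(mL)^{1/2}+1,\qquad H=mH_0 .$$

Let $\delta=m^{-C_1}$ and $\alpha\le m^{-C_0}$. We write $R$ for quantities bounded by a fixed power of $m$ that does not depend on $C_0$ and $C_1$. First we choose $C_1$ so large that the finitely many terms $R\delta$ below are at most $\varepsilon^2$. Then we choose $C_0$ large in terms of $C_1$.

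Put $a=\alpha/\varepsilon$ and $B_i=B(x_i,\rho)$, where $\rho$ is determined by $|B_i|=4Qa$. For large $C_0$ these balls are disjoint and lie in $B$, and

$$|\varphi(x)-\varphi(x')|\le C\rho^{1/2}\|\varphi\|_X\le\frac\delta R\|\varphi\|_X\qquad\text{if }|x-x'|\le2\rho .\tag{4.2}$$

Let $Z_i:[-2Q,2Q]\to[-H,H]$ be the generalized inverse of $F_i$. It is $2H$-Lipschitz and constant near both endpoints. We regard it as a function on $B_i$ by inserting the argument $4Q|x-x_i|^n/\rho^n-2Q$. At continuity points $t$ of $F_i$ we then have

$$|\{x\in B_i:Z_i(x)<t\}|=a\,(F_i(t)+2Q).\tag{4.3}$$

Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar B$. Define

$$\bar p=\begin{cases}\beta+\alpha/2-aZ_i&\text{on }B_i,\\ q+(\alpha/2-aH)\chi&\text{elsewhere,}\end{cases}\qquad \bar u=\Phi_\alpha(q)+\frac12\sum_i\chi_{B_i}.$$

Mollifying the scalar functions $Z_i$ at scale $\delta/(2H)$ gives a function $\bar p_\delta\in X$ with $\|\bar p_\delta-\bar p\|_\infty\le a\delta$. We set

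$$y_d=-\Delta\bar p_\delta+\mathcal S\bar u .\tag{4.4}$$

We have $\|\bar p_\delta-q\|_X\le Ra+R\delta^{-1}\rho^{3n/2-2}$ and $\|\bar u-\Phi_0(q)\|_{L^1}\le Ra$. Since $n\ge2$, it follows that $\|y_d-Y(q)\|\le1/m$ for large $C_0$.

In the rest of this section, solutions and iterates refer to arbitrary data $(T,\tilde y_d)$ with

$$\|T-\mathcal S\|_{L^2\to L^\infty}\le\alpha^3,\qquad\|\tilde y_d-y_d\|\le\alpha^3 .\tag{4.5}$$

If $p=T(\tilde y_d-T^*u)$ and $\|u\|\le C/\alpha$, then $w=-\mathcal S^2(u-\bar u)/a$ satisfies

$$p=\bar p+a(w+r),\qquad\|r\|_\infty\le\delta+C\alpha^2/a\le2\delta,\tag{4.6}$$

$$(\Delta w,\Delta\varphi)+a^{-1}(u-\bar u,\varphi)=0\qquad(\varphi\in X).\tag{4.7}$$

By Lemma 2.1, this applies to all iterates.

### 4.2. Analysis of the iteration

We call $p$ **adapted** to $\zeta$ if it has the form (4.6) with $\|w\|_X\le H_0$ and $|w(x_i)-\zeta_i|\le\kappa\varepsilon$ for all $i$. Then $\|w+r\|_\infty\le H-1$, and therefore

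$$0<p\le\beta-a/2\qquad\text{on }U\setminus\textstyle\bigcup_iB_i.\tag{4.8}$$

The error bound in the next lemma does not depend on the previous error. This is what permits exponentially many steps.

**Lemma 4.2.** *Let $p$ be adapted to a regular vector $\zeta$ whose Newton successor $\zeta^+$ for (3.2) satisfies $|\zeta^+|_\infty\le P+1$. Then $\mathcal N_\alpha(p)=\bar p+a(w^++r^+)$ with $\|w^+-E\zeta^+\|_X\le R\delta$. In particular, $\mathcal N_\alpha(p)$ is adapted to $\zeta^+$.*

*Proof.* Put $z=w+r$ and $v=E\zeta^+$, so that $\|v\|_X\le H_0-1$. Consider

$$g=a^{-1}(\Phi_\alpha(p)-\bar u)+\Phi_\alpha'(p)(v-z).$$

By (4.8), $g$ and $\Phi'_\alpha(p)$ vanish outside the balls $B_i$ and the layer $\{||q|-\beta|\le2aH\}\setminus U$.

*The balls.* On $B_i$ we have $\Phi_\alpha(p)=[\frac12+(z-Z_i)/\varepsilon]$, and $|z-w(x_i)|\le3\delta$ by (4.2). If $z$ were equal to the constant $t=w(x_i)$, then (4.3) would give exactly

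$$a^{-1}\int_{B_i}(\Phi_\alpha(p)-\bar u)=F_i^\varepsilon(t),\qquad\int_{B_i}\Phi_\alpha'(p)=\frac{F_i(t+\varepsilon/2)-F_i(t-\varepsilon/2)}\varepsilon .$$

For the actual $z$, both identities hold up to $O(Q\delta/\varepsilon)$. For the second one we use that $F_i$ is $Q$-Lipschitz near $t\pm\varepsilon/2$. The function $F_i^\varepsilon$ has the same tangent $\ell_i$ at $t$ and at $\zeta_i$, and $\ell_i(\zeta_i^+)=-(M\zeta^+)_i$. With (4.2) we obtain

$$\int_{B_i}g\varphi=-(M\zeta^+)_i\,\varphi(x_i)+O(R\delta)\|\varphi\|_X .$$

*The layer.* Near the part of $\Gamma$ where $q=\beta$, use the flow of $\nabla q/|\nabla q|^2$ to introduce coordinates $(x',t)$ with $x'\in\Gamma$ and $q=\beta+t$. The Jacobian is $1/|\nabla q(x')|+O(t)$. Each fiber $|t|\le2aH$ has length at most $\rho$, so $|z-w(x')|\le3\delta$ on it. Comparison with the constant shifts $w(x')\pm3\delta$ yields

$$a^{-1}\int(\Phi_\alpha(p)-\bar u)\,dt=w(x')+O(\delta),\qquad\int\Phi_\alpha'(p)\,dt=1+O(\delta/\varepsilon).$$

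Thus $\int g\,dt=v(x')+O(R\delta)$ and $\int|g|\,dt\le R$. Where $q=-\beta$, the same holds with the factor $|u_a|$. Hence the layer contributes $\int v\varphi\,dV+O(R\delta)\|\varphi\|_X$ to $(g,\varphi)$.

By (4.1), we conclude that

$$|(\Delta v,\Delta\varphi)+(g,\varphi)|\le R\delta\|\varphi\|_X,\qquad \int_\Omega\Phi_\alpha'(p)\le R.$$

Now $a^{-1}(u^+-\bar u)=g+\Phi_\alpha'(p)(w^+-v+r^+)$. Test (4.7) for $w^+$ with $\varphi=w^+-v$. Since $\Phi'_\alpha\ge0$ and $|r^+|\le2\delta$, the claim follows. □

**Lemma 4.3.** *Both $p_\alpha$ and $p_{\lambda\alpha}$ differ from $\bar p$ by at most $a/10$ in $L^\infty(\Omega)$. For either choice of the first step, $p^0$ is adapted to a vector $\zeta^0$ as in Lemma 3.2(iii).*

*Proof.* Let $\mu\in\{1,\lambda\}$, write $p_{\mu\alpha}$ in the form (4.6), and test (4.7) with $w$.

Outside $U$, the product $(u-\bar u)w$ can be negative only if $|w|\le C\varepsilon$ and $||q|-\beta|\le C\alpha$. This follows from $\Phi_{\mu\alpha}(t-C\alpha)\le\Phi_\alpha(t)\le\Phi_{\mu\alpha}(t+C\alpha)$. So this region contributes at least $-C\varepsilon^2$ to $a^{-1}(u-\bar u,w)$. On $U\setminus\bigcup B_i$ the product is non-negative, because $|\bar p+ar|<\beta$ there. The balls contribute at least $-CmQ\|w\|_\infty$. Hence $\|w\|_X\le CmQ$, and (4.2) applies to $w$.

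By (4.3), it follows that

$$a^{-1}\int_{B_i}(u-\bar u)=\bar F_i(w(x_i))+O(R\delta),$$

where $\bar F_i(t)$ is the mean of $F_i$ over $[t+\varepsilon/2-\mu\varepsilon,\ t+\varepsilon/2]$. Lemma 3.2(i) gives $t\bar F_i(t)\ge-CQ\varepsilon$. The same test therefore yields the better bound

$$\|w\|_X\le C(mQ\varepsilon)^{1/2}\le Cm^{-6}.\tag{4.9}$$

This proves the first claim and (4.8). Testing (4.7) with the function $\psi_i$ from Lemma 4.1 gives

$$\Big|a^{-1}\int_{B_i}(u-\bar u)\Big|\le1 .\tag{4.10}$$

Let $\mu=\lambda$. For $t=(\xi-\frac12)\varepsilon$ with $d\le\xi\le\lambda$, formula (3.3) gives $\bar F_i(t)=Q(\xi-\xi_0)/\lambda+O(Q\varepsilon)$. Since $\bar F_i$ is monotone, (4.10) implies $w(x_i)=(\xi_0-\frac12)\varepsilon+O(\varepsilon/Q)$. Thus $p_{\lambda\alpha}$ is adapted to $\langle\xi_0\rangle$. If $\hat\alpha=\alpha$ in the first step, Lemmas 3.2(ii) and 4.2 finish the proof.

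Let $\hat\alpha=\lambda\alpha$, and let $I$ be the old inactive set. Then $|I|\le CmQa$ and

$$u^0-u_{\lambda\alpha}=\chi_I\big((p^0-p_{\lambda\alpha})/\alpha+(\lambda-1)u_{\lambda\alpha}\big).$$

By Young's inequality,

$$\|T^*(u^0-u_{\lambda\alpha})\|^2=-(u^0-u_{\lambda\alpha},\,p^0-p_{\lambda\alpha})\le C\alpha|I|\le Ca^2mQ\varepsilon .$$

With (4.5), this shows that (4.9), and then (4.10), also hold for $w^0$ and $u^0$.

The set $I\cap B_i$ consists of $\{Z_i=0\}$ and $\{Z_i=d\varepsilon\}$, each of measure $aQ/2$, and a remainder of measure $O(aQ\varepsilon)$. The part of $B_i\setminus I$ where $u^0=1$ has measure $a(2Q-\theta Q/2+O(Q\varepsilon))$. With $w^0(x_i)=(\xi-\frac12)\varepsilon$ we find

$$a^{-1}\int_{B_i}(u^0-\bar u)=\frac Q2(2\xi-d-\theta)+O\big(Q\varepsilon(1+|\xi|)+R\delta\big).$$

So (4.10) gives $\xi=\xi_2+O(1/Q)$, and $p^0$ is adapted to $\langle\xi_2\rangle$. □

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. Let $q$ be prepared, let $m$ be sufficiently large in terms of $q$ and the fixed data, and let $0<\alpha\le m^{-C_0}$. For every circuit of size at most $m$ and every $b^0$, the desired state (4.4) satisfies $\|y_d-Y(q)\|\le1/m$. For all data satisfying (4.5), the undamped stage for $\alpha$ behaves as follows.*

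*(i) For $1\le\nu\le\nu_*$ and $i\le r$, the function $p^{\nu P}-\bar p-a(P+\frac92\gamma)$ is positive on $B_i$ if $b_i^\nu=1$, and negative on $B_i$ otherwise.*

*(ii) For $1\le k\le\nu_*P$,*

$$\|p^k-p_\alpha\|_\infty\ge\max\{\alpha,\ \|p_{\lambda\alpha}-p_\alpha\|_\infty\}.\tag{4.11}$$

*(iii) If $\nu_*<\infty$, then $p^k\to p_\alpha$ in $L^\infty(\Omega)$. If $\nu_*=\infty$, the sequence does not converge.*

*Proof.* By Lemmas 3.2, 4.2 and 4.3, we have $\|p^k-\bar p-aE\zeta^k\|_\infty\le R\delta a$ for all $k\ge1$. Together with (4.2) and the definition of $\pi_i$, this proves (i). For $k\le k_*$ it also gives $(-1)^k(p^k-\bar p)\ge0.9a$ on $B_1$. With Lemma 4.3, we obtain (ii) and the second part of (iii).

Let $k\ge k_*+2$, and put

$$d_k=p^{k+1}-p^k,\qquad e_k=\Phi_\alpha(p^{k+1})-\Phi_\alpha(p^k)-\Phi_\alpha'(p^k)d_k .$$

We have $|e_k|\le|d_k|/\alpha$. Moreover, $e_k$ vanishes unless $\bar p+aE\zeta^*$ is within $R\delta a$ of a kink of $\Phi_\alpha$. This set has measure at most $R\delta a$. In the balls this follows from (4.3) and the regularity of $\zeta^*$, and in the layer from the fiber coordinates. Hence $\|e_k\|_{L^1}\le R\delta\|d_k\|_\infty$.

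The difference $v=u^{k+2}-u^{k+1}$ equals $\Phi_\alpha'(p^{k+1})d_{k+1}+e_k$, and $d_{k+1}=-TT^*v$. Therefore

$$\|d_{k+1}\|_\infty^2\le C\|T^*v\|^2=-C(v,d_{k+1})\le C\|e_k\|_{L^1}\|d_{k+1}\|_\infty .$$

Thus $\|d_{k+1}\|_\infty\le\frac12\|d_k\|_\infty$. The sequence converges, and its limit solves (2.1). □

## 5. A lower bound for damped methods

In this section $T=\mathcal S$. We construct a ball of fixed size on which the control is small but positive for the parameter $\lambda\alpha$, and zero for $\alpha$. Each Newton step can remove only a thin layer from it, because of the following decay estimate.

**Lemma 5.1.** *Let $\alpha$ be small and $\alpha'\in[\alpha,\lambda\alpha]$. Let $w\in H^2(B(x,\varrho))$ satisfy $\Delta^2w+w/\alpha'=0$ and $\|w\|_{L^2}\le C/\alpha$ on a ball $B(x,\varrho)\subset\Omega$. Then $|w|\le\alpha^3$ on $B(x,\varrho-\ell)$, where $\ell=C'\alpha^{1/4}|\log\alpha|$.*

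*Proof.* Let $\phi$ be a cut-off function between concentric balls of radii $t-s$ and $t$. Test the equation with $\phi^4w$ and use

$$\|\phi\nabla w\|^2\le2\|\phi^2\Delta w\|\,\|w\|_{L^2(B(x,t))}+Cs^{-2}\|w\|^2_{L^2(B(x,t))}.$$

Young's inequality gives

$$\|\Delta(\phi^2w)\|^2+\frac1{\alpha'}\|\phi^2w\|^2\le Cs^{-4}\|w\|^2_{L^2(B(x,t))}.$$

If $s$ is a large multiple of $\alpha^{1/4}$, removing a layer of width $s$ halves the $L^2$-norm. After $O(|\log\alpha|)$ layers this norm is at most $\alpha^4$. One more application, combined with $X\subset L^\infty(\Omega)$, gives the claim. □

**Theorem 5.2.** *Let $q$ be prepared. There are $c,C>0$ and, for small $\alpha$, desired states $y_d^\alpha$ with $y_d^\alpha\to Y(q)$ in $L^2(\Omega)$, such that the following holds for every desired state within distance $\alpha^3$ of $y_d^\alpha$. We have $\|p_{\lambda\alpha}-p_\alpha\|_\infty\le C\alpha$, and every damped stage for $\alpha$ satisfies*

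$$\|p^k-p_\alpha\|_\infty\ge c\alpha\qquad\text{for }0\le k\le c\,\alpha^{-1/4}/|\log\alpha| .$$

*Proof.* Write $B=B(x_0,r_0)$. Let $0\le\psi\le1$ be smooth, supported in the unit ball, and equal to one on the ball of radius $\frac12$. For a constant $K\ge1$ to be fixed, let $\rho^n=K\alpha$ and

$$v=\alpha\,\psi\Big(\frac{\cdot-x_0}{r_0}\Big)+\frac1{4\lambda}\,\psi\Big(\frac{\cdot-x_0}\rho\Big),\qquad\bar p=q+\lambda\alpha v,\qquad\bar u=\Phi_{\lambda\alpha}(\bar p).$$

Then $\bar u=v$ on $U$. For $y_d^\alpha=-\Delta\bar p+\mathcal S\bar u$ we have $p_{\lambda\alpha}=\bar p$. Since $\alpha\rho^{n/2-2}\to0$, we also have $y_d^\alpha\to Y(q)$.

*The solution for $\alpha$.* Put $z=p_\alpha-\bar p$ and $e=u_\alpha-\bar u$, so that $(\Delta z,\Delta\varphi)+(e,\varphi)=0$ for $\varphi\in X$. From $\bar u=\Phi_\alpha(\bar p-(\lambda-1)\alpha\bar u)$ and monotonicity, $ez<0$ implies $|z|\le(\lambda-1)\alpha|\bar u|$. Outside $U$ it also implies $||q|-\beta|\le C\alpha$. Testing with $z$ gives

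$$\|z\|_X^2\le C\alpha^2+C\alpha\int_Uv\le CK\alpha^2,$$

with $C$ independent of $K$. Testing with the cut-off function $\chi$ from Section 4.1 gives $(e,\chi)\le C\sqrt K\alpha$.

Suppose that $z(x_0)\ge-c_1\alpha$. For small $\alpha$, Hölder continuity gives $z\ge-2c_1\alpha$ on $B(x_0,\rho)$, and thus $e\ge(\lambda-1)v-2c_1$ there. On the rest of $U$ we have $e\ge-\alpha$. If $c_1=c_1(\lambda,n)$ is small, it follows that $(e,\chi)\ge c_2K\alpha-C\alpha$ with $c_2>0$. We fix $K$ so large that this contradicts the upper bound.

Hence $z(x_0)<-c_1\alpha$. By Hölder continuity again, there is a fixed ball $D=B(x_*,r_*)\Subset B(x_0,r_0/2)\setminus\{x_0\}$ such that, for small $\alpha$,

$$\bar p=\beta+\lambda\alpha^2,\qquad\bar u=\alpha,\qquad p_\alpha\le\beta-c_1\alpha/3\qquad\text{on }D.$$

By Lemma 2.1, perturbing the desired state by $\alpha^3$ changes $p_\alpha$, $p_{\lambda\alpha}$ and the result of any single step by at most $C\alpha^3$ in $L^\infty(\Omega)$.

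*The iterates.* We claim that $\beta<p^k<\beta+\alpha$ on $D_k=B(x_*,r_*-k\ell)$. This holds for $k=0$. If it holds for $p^k$, then $D_k$ lies in the inactive set for every $\hat\alpha\ge\alpha$.

Let $p^+$ be the result of (2.2) applied to $p^k$, with parameter $\alpha'\in[\alpha,\lambda\alpha]$ and the unperturbed desired state. On $D_k$ we have

$$\Delta^2p^++(p^+-\beta)/\alpha'=\Delta^2\bar p+\bar u=\alpha .$$

Lemmas 2.1 and 5.1, applied to $w=p^+-\beta-\alpha'\alpha$, give $|w|\le\alpha^3$ on $D_{k+1}$. Hence $\beta<p^+<\beta+\alpha$ on $D_{k+1}$, also for the perturbed desired state. Convex combinations preserve these inequalities, which proves the claim.

Consequently $p^k(x_*)-p_\alpha(x_*)\ge c_1\alpha/4$ as long as $k\ell<r_*$. □

## 6. Generic desired states

The constructions above are stable under perturbation and can be placed arbitrarily close to any element of $\mathcal Y$. Therefore they apply to a single desired state at infinitely many stages.

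**Theorem 6.1.** *Let $T=\mathcal S$ and $\alpha_j=\lambda^{-j}$. There are an absolute constant $c>0$ and a dense $G_\delta$-subset of $\mathcal Y$ such that, for every $y_d$ in this subset, each of the following statements holds for infinitely many $j$.*

*(a) The undamped stage for $\alpha_j$ converges, but (4.11) holds for all $1\le k\le\exp(\alpha_j^{-c})$.*

*(b) The undamped stage for $\alpha_j$ does not converge.*

*(c) Every damped stage for $\alpha_j$ satisfies $\|p^k-p_{\alpha_j}\|_\infty\ge\alpha_j/|\log\alpha_j|$ for all $k\le\alpha_j^{-1/4}/|\log\alpha_j|^2$.*

*Proof.* Fix one of the statements and $l\in\mathbb N$. Let $O_l$ be the interior of the set of $y_d\in\mathcal Y$ for which it holds for some $j\ge l$. By Baire's theorem it suffices to show that $O_l$ is dense. By Lemma 2.2 it suffices to approximate $Y(q)\in\mathcal Y$ with $q$ prepared.

For (c), use Theorem 5.2. For (a) and (b), use Theorem 4.4 with $j$ large and $m=\lfloor\alpha_j^{-1/C_0}\rfloor$. The map $f=0$ gives (b). For (a), let $f$ add one to a binary number with $r=\lfloor m/3\rfloor$ digits, the first digit being the most significant, and let $b^0=0$. This circuit needs at most $3r$ nodes. For large $j$ we have $\nu_*=2^{r-1}\ge\exp(\alpha_j^{-c})$ with $c=1/(2C_0)$. □

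### 6.1. Discussion

For each sufficiently small $\alpha_j$, each of the three statements holds on a non-empty open subset of $L^2(\Omega)$. These sets therefore contain smooth desired states. By Step 1 of the appendix and Sard's theorem, they also contain desired states that satisfy the structural assumption (3.3) of [17], with a constant depending on the state. Theorem 6.1 makes no claim about a fixed smooth desired state as $j\to\infty$, nor about genericity in a probabilistic sense.

The exponential bound does not extend to Armijo's rule on the dual functional $\frac12\|\Delta p+y_d\|^2+\int_\Omega\Psi_\alpha(p)$, where $\Psi_\alpha'=\Phi_\alpha$. On $X$ this functional is strongly convex with modulus one, its gradient is $C/\alpha$-Lipschitz, and the Newton operators have spectrum in $[1,C/\alpha]$. The standard descent estimate then reduces the optimality gap by a factor $1-c\alpha^2$ in each step. Thus this globalization makes the worst-case iteration number polynomial in $1/\alpha$, and Theorem 5.2 shows that it cannot make it polylogarithmic.

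### 6.2. Open problem: the exponent for damped methods

We do not know whether some damping rule attains the exponent $1/4$ for all data. Theorem 5.2 also does not cover step lengths larger than one, or methods that return to parameters larger than $\lambda\alpha$.

## 7. Finite element discretization

Let $\Omega$ be a convex polygon or polyhedron with a quasi-uniform family of simplicial meshes. Let $\mathcal S_h$ be the solution operator for linear elements, and let $\Pi_h$ be the $L^2$-projection onto piecewise constants. For $T=\Pi_h\mathcal S_h$, (2.1) is the optimality system with piecewise constant controls, and (2.2) is the discrete active set step. The classical estimate $\|\mathcal S-\mathcal S_h\|_{L^2\to L^\infty}\le Ch^{2-n/2}$, see [4], and the embedding $X\subset C^{0,1/2}(\bar\Omega)$ give

$$\|T-\mathcal S\|_{L^2\to L^\infty}\le Ch^{1/2}.$$

So (4.5) holds for $h\le c\alpha^6$, and Theorem 4.4 applies on all these meshes with the same desired state. There are only finitely many choices of active sets, so a convergent iteration terminates at the exact discrete solution.

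**Corollary 7.1.** *There is $c>0$ such that, for every sufficiently fine mesh with $N$ cells, there are $\alpha$ of order $h^{1/6}$ and a desired state for which the discrete undamped stage terminates, but only after at least $\exp(N^c)$ steps. These desired states are bounded in $L^2(\Omega)$ independently of $h$.*

*Proof.* Fix a prepared function and apply Theorem 4.4 to the counter from the proof of Theorem 6.1. □

**Corollary 7.2.** *Let $\Omega=(0,1)^2$ carry the uniform triangulation, and let $\beta=u_b=-u_a=1$ and $\lambda=2$. Given $1/h$ in unary, a rational $\alpha>0$, and a piecewise constant $y_d$ with rational values, it is PSPACE-complete to decide whether the discrete undamped stage for $\alpha$ terminates.*

*Proof.* Each iterate is determined by one of $5^N$ choices of active sets, through a rational linear system of polynomial size. In polynomial space we can find $p_{2\alpha}$ by enumeration and then perform $5^N+1$ steps. This decides termination.

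Deciding whether $\nu_*<\infty$ for a given circuit and a given $b^0$ is PSPACE-hard. Indeed, $f$ can be the transition map of a polynomially space-bounded Turing machine, with the first bit recording acceptance.

Fix a prepared function with $\Gamma=\emptyset$ and a cut-off function $\chi$, both built from the standard bump function. Take $C_0$ to be an integer and $\alpha=m^{-C_0}$. The kernel $G$ is then an explicit double sine series, so $M$ can be computed to accuracy $\delta$ in polynomial time. Use a symmetric rational approximation of $M$ in Lemma 3.2. It satisfies (3.1), because the estimates in Lemma 4.1 have a factor of order $m$ to spare. The substitution adds only $O(R\delta)$ to the residual in Lemma 4.2.

The function (4.4) has a Hölder norm polynomial in $m$. By quadrature and truncation of sine series, it can be evaluated to any prescribed inverse polynomial accuracy in polynomial time. Taking $1/h$ to be a sufficiently large power of $m$, we obtain discrete rational data that satisfy (4.5). By Theorem 4.4(iii), the stage terminates if and only if $\nu_*<\infty$. □

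## A. Proof of Lemma 2.2

If $q_k\to q$ in $X$ and $\Phi_0(q_k)\to\Phi_0(q)$ in measure, then $Y(q_k)\to Y(q)$ in $L^2(\Omega)$. We use this in three steps.

**Step 1.** We may assume that $y_d\in\mathcal Y$ takes finitely many values. Let $(y_0,u_0,p_0)$ be optimal for $\alpha=0$. The Laplacian of an $H^2$-function vanishes almost everywhere on each of its level sets. Hence $y_0=y_d$ almost everywhere on $\{|p_0|=\beta\}$. Up to a null set, this set is thus contained in finitely many level sets of $y_0$, so $u_0=-\Delta y_0=0$ almost everywhere on it.

Consequently $u_0=\Phi_0(p_0)$ and $y_d=Y(p_0)$. Since $u_0\ne0$, we may assume, after a change of sign, that $\max p_0>\beta$.

Let $p_k$ be the partial sums of the Dirichlet eigenfunction expansion of $p_0$. Put $q_k=(1-t_k)p_k$ with $t_k=\|p_k-p_0\|_\infty/\beta$. Then $q_k\to p_0$ in $X$, and $|q_k|\le\beta$ wherever $|p_0|\le\beta$. So $\Phi_0(q_k)\to\Phi_0(p_0)$ pointwise. It therefore suffices to approximate $Y(q)$ for $q\in X\cap C^\infty(\Omega)$ with $\max q>\beta$.

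**Step 2.** Choose $x_0$ with $q(x_0)=\beta$. Let $\phi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $r>0$ put $\phi_r(x)=\phi(\log|x-x_0|/\log r)$, with $\phi_r(x_0)=1$. Since $|q-\beta|\le C|x-x_0|$ near $x_0$, we have

$$\|\phi_r(q-\beta)\|_X^2\le Cr^n+\frac C{|\log r|^2}\int_{r^2}^rt^{n-3}\,dt\to0\qquad(r\to0).$$

Subtracting $\phi_r(q-\beta)$ from $q$ changes $\Phi_0(q)$ only in $B(x_0,r)$. So we may assume that $q=\beta$ on some ball $B(x_0,4r')\Subset\Omega$.

**Step 3.** Let $0\le\psi\le1$ be smooth, vanish exactly on $\bar B(x_0,r')$, and equal one outside $B(x_0,2r')$. Put $q_t=(1-t\psi)q$. As $t\searrow0$, we have $q_t\to q$ in $X$ and $\Phi_0(q_t)\to\Phi_0(q)$ pointwise.

By Sard's theorem, $\pm\beta/(1-t)$ are regular values of $q$ for almost every $t\in(0,1)$. For these $t$, the function $q_t$ is prepared, with $B=B(x_0,r')$ and $U=B(x_0,3r')$. □
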